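\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{dff}{Definition}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}

\newcommand\X{\mathcal{X}}
\newcommand\Y{\mathcal{Y}}
\newcommand\M{\mathcal{M}}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathbf{K}}
\newcommand\m{\mathbf{m}}
\newcommand\tb{\mathbf{t}}
\newcommand\Hb{\mathbf{H}}

\begin{document}
\title{Uniform Tests and Outliers of Uncomputable Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\lambda$ be a computable non-atomic probability measure on a computable metric space. For computable $\mu$, Epstein gave a lower bound on the $\lambda$-measure of the points that score highly on the universal uniform test for $\mu$. We prove this bound for every probability measure $\mu$ of total degree, with a single constant for all of them, and we determine the measure of these points up to a constant factor. The bound holds for all $\mu$ computable from an oracle if and only if the oracle is not of PA degree. We also give matching bounds on the oscillation of algorithmic thermodynamic entropy under a computable flow, for any invariant probability measure and any non-fixed state of finite entropy.
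\end{abstract}

\section{Introduction}
Algorithmic randomness over a computable metric space $\X$ was developed in \cite{Gac05,HR09}. A uniform test assigns a score to each pair of a probability measure $\mu$ and a point. The score is lower computable in both arguments and has $\mu$-expectation at most 1. One such test, $\tb$, dominates all others up to constant factors, and the points where $\tb_\mu$ is large are the outliers of $\mu$. Epstein \cite[Theorem 9]{Eps23}, extending his result for the Cantor space \cite{Eps22a}, showed that for computable probability measures $\mu$ and $\lambda$, with $\lambda$ non-atomic,
\begin{equation}
\label{eq:epstein}
\lambda\{\tb_\mu>2^n\}>2^{-n-\K(n)-c}\qquad\text{for all }n.
\end{equation}
Here $\K$ is prefix complexity, and $c$ depends on both measures.

The test $\tb_\mu$ is defined for all $\mu$, so one can ask how far (\ref{eq:epstein}) extends. Call $\mu$ \emph{total} if it has total degree in the sense of Miller \cite{Mil04}, that is, if some algorithm turns all descriptions of $\mu$ into one and the same description. This class contains the computable measures, the Bernoulli measures with arbitrary real bias, and every measure that has finite mutual information with the halting sequence. Let $\gamma_\mu(a)$ be the least $\mu$-measure of a Borel set of $\lambda$-measure $a$, and put
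$$
\kappa_\mu(n)=\min\{k\geq1:\gamma_\mu(2^{-k})<2^{-n-\K(n,k|\mu)}\}.
$$

\noindent\textbf{Theorem.} \textit{For each computable non-atomic probability measure $\lambda$ on $\X$ there is a constant $c$ such that, for all total probability measures $\mu$ and all $n$,
$$
\lambda\{\tb_\mu>2^n\}>2^{-n-\K(n|\mu)-c}
\qquad\text{and}\qquad
2^{-\kappa_\mu(n)-c}<\lambda\{\tb_\mu>2^n\}<2^{-\kappa_\mu(n)+c}.
$$}

Since $\K(n|\mu)\leq\K(n)+O(1)$, this implies (\ref{eq:epstein}). It says more even for computable $\mu$: the constant no longer depends on $\mu$, and the second estimate gives the true order for each pair of measures. The first estimate is tight exactly when $\lambda$ is at most a constant multiple of $\mu$.

For one fixed total $\mu$, a lower bound can be obtained by relativizing to its distinguished description. The constant then pays for the algorithm that finds this description. The main work of this paper is to remove that cost. We do so by letting all algorithms share a single budget (Section \ref{sec:selection}).

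\subsection{Oracles}
Some condition on $\mu$ is needed. On the Cantor space there are Levin's neutral measures \cite{Lev76}, for which $\tb_\mu$ is bounded. Day and Miller \cite{DM13} proved that these are not total and that every PA degree computes one. We adapt their arguments to get counterexamples with the same null sets as $\lambda$, over any $\X$. Together with the theorem above and a theorem of Miller, this gives a dichotomy.\\

\noindent\textbf{Corollary.} \textit{Fix a computable non-atomic probability measure $\lambda$. Every probability measure $\mu$ computable from an oracle $Z$ satisfies (\ref{eq:epstein}) for some $c$ if and only if $Z$ is not of PA degree.}\\

We keep $\lambda$ computable throughout, and we do not classify the individual non-total measures that satisfy (\ref{eq:epstein}). Outliers of uncomputable samplers and discrete dynamics on the Cantor space were studied in \cite{Eps22b}, where an extension to uncomputable $\mu$ is also indicated. Those results assume finite information with the halting sequence and have logarithmic error terms.

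\subsection{Thermodynamics}
Following G\'acs \cite{Gac94}, the paper \cite{Eps23} takes $\Hb_\mu=-\log\tb_\mu$ as the entropy of a micro-state. It considers the fraction of a unit time interval during which a computable flow holds the entropy more than $n$ below its initial value. The bounds given there have orders $2^{-n-\K(n)}$ and $2^{-n}$. They assume that the invariant measure is computable and, for the lower bound, that the initial state has finite information with the halting sequence. We remove both assumptions and close the gap.\\

\noindent\textbf{Corollary.} \textit{Let $G$ be a computable flow on $\X$ and $\mu$ any invariant probability measure. Let $\alpha$ be a point of finite entropy that is not fixed by $G$. With $L$ denoting Lebesgue measure, and an error term independent of $n$,
$$
-\log L\{s\in[0,1]:\Hb_\mu(G^s\alpha)<\Hb_\mu(\alpha)-n\}=n+\sup_{s\in[0,1]}\K(n|\mu,G^s\alpha)+O(1).
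$$}

\section{Computable Probability Spaces}
This section collects the known material that we use. Logarithms are binary, and $[P]$ is 1 or 0 according as the statement $P$ is true or false.

A computable metric space is a complete metric space with a dense sequence of ideal points whose distances are uniformly computable. A \emph{description} of a point is a sequence of ideal points whose $k$th term lies at distance less than $2^{-k}$ from it. Descriptions and fast Cauchy sequences can be computed from each other. An ideal ball has an ideal center and a rational radius. A \emph{basic set} $B$ is a finite union of ideal open balls, and $\overline B$ is the union of the corresponding closed balls. An \emph{r.e.\ open} set is the union of an enumerable family of ideal open balls. The complement of $\overline B$ is an example. A function $f$ with values in $[0,\infty]$ is \emph{lower computable} if the sets $\{f>q\}$ are r.e.\ open uniformly in the rational $q$.

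We fix a computable metric space $\X$. Its Borel probability measures form a computable metric space $\M$ under the Prokhorov metric. An oracle computes a measure if it computes a description of it.

\begin{prp}[\cite{Gac05,HR09}]
\label{prp:facts}
Let $\Y$ be a computable metric space. The following hold, uniformly in the data.
\begin{enumerate}
\item A lower computable function on $\Y$ is a sum of uniformly computable functions $\Y\to[0,1]$. An r.e.\ open set has the form $\{g>0\}$ for a computable $g:\Y\to[0,1]$.
\item If $f$ is lower computable on $\Y\times\X$, then $\int f(y,x)\,d\nu(x)$ is lower computable on $\Y\times\M$. It is computable if $f$ is computable with values in $[0,1]$.
\item A description of $\nu\in\M$ can be computed from an enumeration of the pairs $(B,q)$ with $B$ basic, $q$ rational and $\nu(B)>q$.
\item For computable $\lambda\in\M$ there is a basis of balls, with ideal centers and uniformly computable radii, whose spheres are $\lambda$-null.
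\end{enumerate}
\end{prp}

\begin{dff}
A \emph{uniform test} is a lower computable $T$ on $\M\times\X$ with $\int T(\mu,x)\,d\mu(x)\leq1$ for all $\mu$. We fix a uniform test $\tb$ that dominates every other up to a constant factor \cite{HR09}, and write $\tb_\mu(x)=\tb(\mu,x)$.

Likewise, $\m(i|y)$ is a largest function, up to a constant factor, among the lower computable functions on $\N\times\Y$ whose sum over $i$ is at most 1 for every $y$ \cite{Gac05}. Put $\K(i|y)=-\log\m(i|y)$. Pairs are coded as numbers.
\end{dff}

We have $\K(i|y)\leq\K(i)+O(1)$ uniformly in $y$. For a fixed computable $y$, the two sides differ by $O(1)$. We use universality in the following standard form.

\begin{lmm}
\label{lmm:trim}
Let $R\in\N$.
\begin{enumerate}
\item For lower computable $T$ on $\M\times\X$, there is a $c$ such that $T(\mu,\cdot)\leq c\,\tb_\mu$ for every $\mu$ with $\int T(\mu,\cdot)\,d\mu\leq R$.
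\item For lower computable $v$ on $\N\times\Y$, there is a $c$ such that $v(\cdot,y)\leq c\,\m(\cdot|y)$ for every $y$ with $\sum_iv(i,y)\leq R$.
\end{enumerate}
\end{lmm}
\begin{proof}
Write $T=\sum_s\psi_s$ as in Proposition \ref{prp:facts}. Keep the term $\psi_s$ only at those $\mu$ with $\sum_{r\leq s}\int\psi_r(\mu,\cdot)\,d\mu<R+1$, which is an r.e.\ open condition. The resulting sum is $R+1$ times a uniform test, and it equals $T$ at the measures in question. The second part is proved in the same way, with each term supported on a single $i$.
\end{proof}

\begin{dff}
A measure $\mu\in\M$ is \emph{total} if some oracle machine outputs the same description of $\mu$ on every description of $\mu$. An oracle has \emph{PA degree} if it computes a member of every nonempty $\Pi^0_1$ subset of the Cantor space.
\end{dff}

\begin{thr}[Miller \cite{Mil04}]
\label{thr:miller}
An oracle that computes a non-total measure has PA degree.
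\end{thr}

Miller's result is that a non-total continuous degree lies between Turing degrees $\mathbf a<\mathbf b$ exactly when $\mathbf b$ is PA relative to $\mathbf a$. We use the case $\mathbf a=\mathbf 0$.

\begin{exm}
Computable measures are total. By Levin's theorem \cite{Lev13}, an oracle of PA degree has infinite mutual information with the halting sequence. So a measure is total if one of its descriptions has finite such information.

If $\theta\mapsto\mu_\theta$ is a computable injection of $[0,1]^r$ into $\M$, then every $\mu_\theta$ is total. Indeed, by compactness the inverse map is computable. Each coordinate of $\theta$ is either rational, and can be built into the machine, or has a unique binary expansion, which can be computed from approximations. These data yield a fixed description of $\mu_\theta$.
\end{exm}

\section{Uniform Selection}
\label{sec:selection}
From here through Section \ref{sec:pa}, $\lambda\in\M$ is computable and non-atomic. To produce outliers, a test has to pick a set that is small for $\mu$ and large for $\lambda$. A search finds such a set, but its answer depends on the description of $\mu$, whereas a uniform test may depend only on $\mu$ itself. Theorem \ref{thr:selection} overcomes this for all total measures at once. We begin with a convenient form of the binary representation of \cite{HR09}.

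\begin{lmm}
\label{lmm:cells}
There are uniformly r.e.\ open sets $C_w$, $w\in\{0,1\}^*$, such that $C_{w0}$ and $C_{w1}$ are disjoint subsets of $C_w$ and $\lambda(C_w)=2^{-|w|}$. Finite unions of them approximate every Borel set arbitrarily well in $\lambda$-measure.
\end{lmm}
\begin{proof}
Take the balls of Proposition \ref{prp:facts}(4). For a word $v$, let $D_v$ consist of the points that, for each $i<|v|$, are strictly inside ball $i$ if $v_i=1$ and strictly outside it if $v_i=0$. The sets $D_v$ with $|v|=k$ are disjoint and r.e.\ open, and their union has full measure. So the numbers $\lambda(D_v)$ are uniformly computable. Also $\max_{|v|=k}\lambda(D_v)\to0$. Otherwise, since the balls separate points, K\"onig's lemma would give an atom.

Starting with $J_\emptyset=[0,1]$, cut each $J_v$ into adjacent closed intervals $J_{v0},J_{v1}$ of lengths $\lambda(D_{v0}),\lambda(D_{v1})$. Let $I_w$ be the open dyadic interval with index $w$, and put $C_w=\bigcup\{D_v:J_v\subset I_w\}$. If $D_v$ meets $D_{v'}$, then one of $J_v,J_{v'}$ contains the other, which gives disjointness. The lengths of the $J_v$ tend to zero uniformly, which gives $\lambda(C_w)=2^{-|w|}$.

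If $I_w\subset J_v$, then $C_w\subset D_v$ up to a null set. Such sets $C_w$ with $|w|=k$ fill $D_v$ up to measure $2^{1-k}$. Hence each $D_v$ can be approximated, and so can each ball of the basis. The sets that can be approximated form a $\sigma$-algebra.
\end{proof}

We call $C_w$ a \emph{cell} of length $|w|$. Almost every point lies in one cell of each length, and thus has a sequence of \emph{digits}, in positions $0,1,2,\dots$. Under $\lambda$ the digits are independent fair bits.

The next lemma is an effective version of the fact that countable-dimensional spaces have property C \cite{AG78}. The link between total degrees and countable dimension is due to Kihara and Pauly \cite{KP14}. The idea of using property C to make selections comes from Uspenskij \cite{Usp98}.

\begin{lmm}
\label{lmm:refine}
From uniformly r.e.\ open sets $O_{e,j}\subseteq\M$, $e,j\geq1$, one can effectively obtain uniformly computable functions $h_{e,j}:\M\to[0,2^{-e-j}]$ with the following properties.
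\begin{enumerate}
\item $h_{e,j}$ vanishes outside $O_{e,j}$.
\item For each $\mu$ and $e$, at most one $j$ has $h_{e,j}(\mu)>0$.
\item If $\mu$ is total and lies in $\bigcup_jO_{e,j}$ for every $e$, then some $h_{e,j}(\mu)$ is positive.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $S_e$ be a machine that, on a description of a measure in $\bigcup_jO_{e,j}$, halts with an index $j$ such that $O_{e,j}$ contains the measure. Let $M_e$ run $S_e$ with the output of the $e$th oracle machine as its oracle. Put
$$
W_{e,j}=\{\mu\in O_{e,j}:M_e\text{ outputs }j\text{ on some description of }\mu\}.
$$
A halting computation reads a finite prefix of its oracle, and the measures having a description with a given prefix form a finite intersection of ideal balls. So the $W_{e,j}$ are uniformly r.e.\ open. Write $W_{e,j}=\{g_{e,j}>0\}$ with $g_{e,j}:\M\to[0,2^{-e-j}]$ uniformly computable, and define
$$
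h_{e,j}=\max\Big\{0,\ g_{e,j}-\sup_{i\neq j}g_{e,i}\Big\}.
$$
The supremum is computable because $g_{e,i}\leq2^{-i}$. Properties 1 and 2 are immediate. For property 3, let machine $e$ witness that $\mu$ is total. Then $M_e$ gives the same answer $j$ on all descriptions of $\mu$, and $\mu\in O_{e,j}$. Thus $g_{e,j}(\mu)>0$, while $g_{e,i}(\mu)=0$ for $i\neq j$.
\end{proof}

\begin{thr}[Uniform Selection]
\label{thr:selection}
From rationals $a,b>0$ one can effectively obtain an r.e.\ open set $U\subseteq\M\times\X$ whose sections $U_\mu$ satisfy the following.
\begin{enumerate}
\item $\mu(U_\mu)\leq2b$ for every $\mu\in\M$.
\item If $\mu$ is total and some Borel set $A$ has $\lambda(A)>a$ and $\mu(A)<b$, then $\lambda(U_\mu)>a/4$.
\end{enumerate}
\end{thr}

In the proof, machine $e$ proposes a set cut into $2^e$ pieces, and we accept a number of pieces proportional to its share of the budget. The rounding errors are summable over $e$. Different machines cut along different digits, so the accepted pieces cannot overlap too much.

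\begin{proof}
Fix a computable family of pairwise disjoint intervals $\Lambda_{e,\ell}\subset\N$, for $e,\ell\geq1$, with $|\Lambda_{e,\ell}|=e+1$ and $\min\Lambda_{e,\ell}\geq\ell$. We call them blocks. Put $\delta_e=a2^{-2e-3}$. A \emph{certificate of order $e$} consists of
\begin{itemize}
\item a number $\ell$ and a union $F$ of cells of length $\ell$, with $\lambda(F)>a$;
\item distinct words $w_1,\dots,w_{2^e}\in\{0,1\}^{e+1}$;
\item basic sets $B_1,\dots,B_{2^e}$ with $\lambda(F[w_u]\setminus B_u)<\delta_e$ for all $u$.
\end{itemize}
Here $F[w]$ is the union of the cells of length $1+\max\Lambda_{e,\ell}$ that lie in $F$ and whose index reads $w$ on the block $\Lambda_{e,\ell}$. Certificates can be enumerated, because $\lambda(F[w_u])$ is a known rational and $\lambda(F[w_u]\cap B_u)$ is lower computable. A certificate is \emph{valid for $\mu$} if $\mu(\overline B_u)<b2^{-e}$ for all $u$. Let $O_{e,j}$ be the set of $\mu$ such that $j$ codes a certificate of order $e$ valid for $\mu$. These sets are uniformly r.e.\ open.

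Take the functions $h_{e,j}$ of Lemma \ref{lmm:refine}. Their sum $h$ is computable. Writing $B_u^{e,j}$ for the basic sets of the order $e$ certificate coded by $j$, define
$$
U_\mu=\bigcup\big\{B_u^{e,j}:2^eh_{e,j}(\mu)>(u-1)h(\mu)\big\}.
$$
Then $U$ is r.e.\ open.

\emph{The bound for $\mu$.} If $h(\mu)=0$, then $U_\mu$ is empty. Otherwise call $e$ active if $h_{e,j}(\mu)>0$ for some $j$. This $j$ is unique, and its certificate is valid for $\mu$. Put $p_e=h_{e,j}(\mu)/h(\mu)$, so that the $p_e$ sum to 1. The certificate contributes its first $\lceil2^ep_e\rceil$ basic sets to $U_\mu$. Hence
$$
\mu(U_\mu)\leq\sum_{e\text{ active}}(2^ep_e+1)\,b2^{-e}\leq2b.
$$

\emph{Existence of certificates.} Let $\mu$ and $A$ be as in part 2, and fix $e$. By Lemma \ref{lmm:cells} there is a union $F$ of cells of some length $\ell$ with $\lambda(F)>a$ and $\lambda(F\setminus A)<\delta_e$. The $2^{e+1}$ sets $A\cap F[w]$ are disjoint, so fewer than $2^e$ of them have $\mu$-measure at least $b2^{-e}$. Choose $w_1,\dots,w_{2^e}$ among the remaining words. By outer regularity, $A\cap F[w_u]$ lies in an open set $V$ with $\mu(V)<b2^{-e}$, and $\lambda(F[w_u]\setminus V)<\delta_e$. The set $V$ is an increasing union of basic sets $B$ with $\overline B\subseteq V$, and a large enough one serves as $B_u$. So valid certificates of every order exist. As $\mu$ is total, Lemma \ref{lmm:refine} gives $h(\mu)>0$.

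\emph{The bound for $\lambda$.} For active $e$, let $F_e$ be the set $F$ of its certificate, and let $E_e$ be the union of the sets $F_e[w_u]$ with $u\leq\lceil2^ep_e\rceil$. Up to a null set, $E_e$ is the intersection of $F_e$ with an event that depends only on the digits in the certificate's block. This event has probability $q_e\geq p_e/2$.

Take finitely many active orders. Their blocks are disjoint intervals, so we can list the orders as $e_1,\dots,e_r$ with the blocks going from left to right. Put $Q_0=\emptyset$ and $Q_i=E_{e_1}\cup\dots\cup E_{e_i}$. Up to null sets, both $Q_{i-1}$ and $F_{e_i}$ depend only on digits to the left of the $i$th block. By independence,
$$
\lambda(Q_i)-\lambda(Q_{i-1})=q_{e_i}\,\lambda(F_{e_i}\setminus Q_{i-1})\geq q_{e_i}\big(a-\lambda(Q_{i-1})\big).
$$
By induction, $a-\lambda(Q_r)\leq a\prod_i(1-q_{e_i})\leq a\exp(-\frac12\sum_ip_{e_i})$. Letting the finite set exhaust the active orders, we get
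$$
\lambda\Big(\bigcup_eE_e\Big)\geq a\big(1-\exp(-1/2)\big)>3a/8.
$$
The part of this union outside $U_\mu$ has $\lambda$-measure at most $\sum_{e\geq1}2^e\delta_e=a/8$. So $\lambda(U_\mu)>a/4$.
\end{proof}

\section{Tails of Universal Uniform Tests}
We now prove the main result, Theorem \ref{thr:main}. It is stated in terms of the least size of a randomized statistical test of $\mu$ that has a given power against $\lambda$.

\begin{dff}
For $\mu\in\M$, $0<a<1$ and $n\in\N$, let
\begin{align*}
\gamma_\mu(a)&=\inf\Big\{\int\psi\,d\mu\ :\ \psi:\X\to[0,1]\text{ Borel},\ \int\psi\,d\lambda=a\Big\},\\
\kappa_\mu(n)&=\min\{k\geq1:\gamma_\mu(2^{-k})<2^{-n}\m(n,k|\mu)\}.
\end{align*}
\end{dff}

Taking $\psi$ constant gives $\gamma_\mu(a)\leq a$. Scaling $\psi$ gives $\gamma_\mu(\theta a)\leq\theta\gamma_\mu(a)$ for $0<\theta\leq1$. The Neyman--Pearson lemma, in the following form, shows that the definition agrees with the one in the introduction.

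\begin{lmm}
\label{lmm:np}
There is a Borel set $A$ with $\lambda(A)=a$ and $\mu(A)=\gamma_\mu(a)$.
\end{lmm}
\begin{proof}
Let $f$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\lambda$. Since $\lambda$ is non-atomic, there are $s\geq0$ and a set $A$ with $\lambda(A)=a$ and $\{f<s\}\subseteq A\subseteq\{f\leq s\}$. For any admissible $\psi$, integrating $(\psi-1_A)(f-s)\geq0$ gives $\int_Af\,d\lambda\leq\int\psi f\,d\lambda\leq\int\psi\,d\mu$. Now delete from $A$ a $\lambda$-null set that carries the singular part of $\mu$.
\end{proof}

\begin{lmm}
\label{lmm:absorb}
For each $d\in\N$ there is a $j$ such that, for all $\mu\in\M$, $n\geq0$ and $k\geq1$,
$$
\gamma_\mu(2^{-k})\leq2^{d-n}\m(n,k|\mu)\quad\text{implies}\quad\kappa_\mu(n+i)\leq k+j\ \text{ for }0\leq i\leq d.
$$
\end{lmm}
\begin{proof}
Convolve $\m(\cdot,\cdot|\mu)$ with the summable weights $(i+1)^{-2}(j+1)^{-2}$. Lemma \ref{lmm:trim} gives a constant $c$ with
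$$
\m(n,k|\mu)\leq c\,(i+1)^2(j+1)^2\,\m(n+i,k+j|\mu)
$$
for all values of the variables. Under the hypothesis, for $i\leq d$,
$$
\gamma_\mu(2^{-k-j})\leq2^{-j}\gamma_\mu(2^{-k})\leq\Big(c\,2^{2d-j}(d+1)^2(j+1)^2\Big)\,2^{-n-i}\,\m(n+i,k+j|\mu).
$$
Choose $j$ so that the factor in parentheses is less than 1.
\end{proof}

\begin{lmm}
\label{lmm:kappa}
$\kappa_\mu(n)\leq n+\K(n|\mu)+O(1)$, uniformly in $\mu\in\M$ and $n$.
\end{lmm}
\begin{proof}
Let $l_n$ be the least integer with $2^{-l_n}<\m(n|\mu)$, so that $\K(n|\mu)<l_n\leq\K(n|\mu)+1$. Fix $j\in\N$. For $n\geq j$ and $l\geq1$, give the pair $(n,n+l-j)$ the weight $2^{-l}[2^{-l}<\m(n|\mu)]$. These weights are lower computable in $\mu$ and sum to at most 2. So there is an $\varepsilon_j>0$, independent of $\mu$, with
\begin{equation}
\label{eq:pair}
\m(n,n+l_n-j|\mu)\geq\varepsilon_j2^{-l_n}\qquad\text{for }n\geq j.
\end{equation}
For $j=0$ this gives $\gamma_\mu(2^{-n-l_n})\leq2^{-n-l_n}\leq\varepsilon_0^{-1}2^{-n}\m(n,n+l_n|\mu)$. Apply Lemma \ref{lmm:absorb}.
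\end{proof}

\begin{thr}
\label{thr:main}
For each computable non-atomic $\lambda\in\M$ there is a constant $c$ such that, for all total $\mu\in\M$ and all $n\in\N$,
\begin{gather}
2^{-\kappa_\mu(n)-c}<\lambda\{\tb_\mu>2^n\}<2^{-\kappa_\mu(n)+c},\label{eq:exact}\\
\lambda\{\tb_\mu>2^n\}>2^{-n-\K(n|\mu)-c}.\label{eq:lower}
\end{gather}
The upper bound in (\ref{eq:exact}) holds for all $\mu\in\M$.
\end{thr}
\begin{proof}
By Lemma \ref{lmm:kappa} it suffices to prove (\ref{eq:exact}). No constant below depends on $\mu$ or $n$.

\emph{Lower bound.} For $n\geq0$ and $k,l\geq1$, let $U^{n,k,l}$ be the set given by Theorem \ref{thr:selection} for $a=2^{-k-1}$ and $b=2^{1-n-l}$. The function
$$
T(\mu,x)=\sum_{n,k,l}2^n\,[2^{-l}<\m(n,k|\mu)]\,[x\in U^{n,k,l}_\mu]
$$
is lower computable. For every $\mu$,
$$
\int T(\mu,\cdot)\,d\mu\leq\sum_{n,k,l}2^{2-l}\,[2^{-l}<\m(n,k|\mu)]\leq8\sum_{n,k}\m(n,k|\mu)\leq8.
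$$
So $T\leq2^{d-1}\tb$ for some constant $d\in\N$.

Let $\mu$ be total. Put $n'=n+d$ and $k=\kappa_\mu(n')$, and choose $l$ with $2^{-l}<\m(n',k|\mu)\leq2^{1-l}$. By Lemma \ref{lmm:np} there is a set $A$ with $\lambda(A)=2^{-k}$ and $\mu(A)<2^{1-n'-l}$. Theorem \ref{thr:selection} gives $\lambda(U_\mu^{n',k,l})>2^{-k-3}$. On this set $T(\mu,\cdot)\geq2^{n+d}$, so $\tb_\mu>2^n$. Finally, Lemma \ref{lmm:absorb} applied to $n$ and $\kappa_\mu(n)$ gives $k\leq\kappa_\mu(n)+O(1)$.

\emph{Upper bound.} Let $E_n=\{\tb_\mu>2^n\}$. We enumerate $E_n$ and charge to the pair $(n,k)$ the $\mu$-measure that enters while the $\lambda$-measure grows from $2^{-k}$ to $2^{1-k}$. The charge must depend on $\mu$ alone, so we enumerate by continuous increments. Write
$$
[\tb_\mu(x)>2^n]=\sum_s\psi_{n,s}(\mu,x),
$$
with uniformly computable $\psi_{n,s}:\M\times\X\to[0,1]$. The integrals $a_{n,s}=\int\psi_{n,s}(\mu,\cdot)\,d\lambda$ and $b_{n,s}=\int\psi_{n,s}(\mu,\cdot)\,d\mu$ are computable functions of $\mu$. For $k\geq1$ define
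$$
\theta_{n,k,s}=L\Big\{\tau\in[0,1]:2^{-k}<\sum_{r<s}a_{n,r}+\tau a_{n,s}<2^{1-k}\Big\},
\qquad
v(n,k,\mu)=2^n\sum_s\theta_{n,k,s}\,b_{n,s}.
$$
Both are lower computable in $\mu$, and $\sum_k\theta_{n,k,s}\leq1$. Therefore
\begin{equation}
\label{eq:sum}
\sum_{n,k}v(n,k,\mu)\leq\sum_n2^n\mu(E_n)\leq2\int\tb_\mu\,d\mu\leq2.
\end{equation}
By Lemma \ref{lmm:trim}, $v(n,k,\mu)\leq2^{d'}\m(n,k|\mu)$ for some constant $d'\in\N$.

We may assume $\lambda(E_n)>0$. Choose $k\geq1$ with $2^{1-k}\leq\lambda(E_n)<2^{2-k}$. The function $\psi=\sum_s\theta_{n,k,s}\,\psi_{n,s}(\mu,\cdot)$ takes values in $[0,1]$. The number $\theta_{n,k,s}\,a_{n,s}$ is the length of the part of $(2^{-k},2^{1-k})$ lying between $\sum_{r<s}a_{n,r}$ and $\sum_{r\leq s}a_{n,r}$. These partial sums increase from 0 to $\lambda(E_n)$, so $\int\psi\,d\lambda=2^{-k}$. Hence
$$
\gamma_\mu(2^{-k})\leq\int\psi\,d\mu=2^{-n}v(n,k,\mu)\leq2^{d'-n}\m(n,k|\mu).
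$$
Lemma \ref{lmm:absorb} gives $\kappa_\mu(n)\leq k+O(1)$, and so $\lambda(E_n)<2^{2-k}\leq2^{-\kappa_\mu(n)+O(1)}$.
\end{proof}

\begin{cor}
Let $\mu$ be total. If $\lambda\leq C\mu$ for some constant $C$, then $2^{n+\K(n|\mu)}\lambda\{\tb_\mu>2^n\}$ stays between two positive constants. Otherwise it tends to infinity.
\end{cor}
\begin{proof}
By (\ref{eq:sum}) and Lemma \ref{lmm:trim}, $2^n\mu\{\tb_\mu>2^n\}=O(\m(n|\mu))$. With (\ref{eq:lower}), this proves the first claim. If there is no such $C$, there are Borel sets $A$ with $\mu(A)/\lambda(A)$ arbitrarily small. Scaling their indicators shows that $\gamma_\mu(a)/a\to0$ as $a\to0$. For each fixed $j$, inequality (\ref{eq:pair}) then gives $\kappa_\mu(n)\leq n+l_n-j$ for all large $n$. Apply (\ref{eq:exact}).
\end{proof}

\begin{exm}
On $[0,1]$, let $\lambda=L$ and let $\mu$ have density $2x$. Then $\gamma_\mu(a)=a^2$. We always have $\K(n,k)\geq\K(n)-O(1)$, and for $k=\lceil(n+\K(n))/2\rceil$ we have $\K(n,k)\leq\K(n)+O(1)$. By Lemma \ref{lmm:absorb} and Theorem \ref{thr:main}, $\lambda\{\tb_\mu>2^n\}$ has order $2^{-(n+\K(n))/2}$. This is the square root of the bound (\ref{eq:epstein}).
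\end{exm}

\begin{rmk}
The constant in (\ref{eq:lower}) has to depend on $\lambda$. Let $\mu$ be uniform on the Cantor space. Since $\mu\{\tb_\mu>2\}\leq1/2$, the Lebesgue density theorem gives cylinders in which $\{\tb_\mu>2\}$ has arbitrarily small relative measure. Take $\lambda$ uniform on such a cylinder.
\end{rmk}

\section{Oracles of PA Degree}
\label{sec:pa}
This section shows that, without totality, outliers can be rarer than any prescribed computable rate, even when $\mu$ and $\lambda$ have the same null sets. We apply Levin's argument for neutral measures \cite{Lev76,Gac05} to a compact convex family of densities. The passage to PA degrees follows \cite{DM13}.

We use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM29}. It concerns closed subsets $P_1,\dots,P_r$ of a simplex with $r$ vertices. If each point lies in some $P_i$ for which its $i$th barycentric coordinate is positive, then the sets have a common point.

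\begin{thr}
\label{thr:pa}
Let $\lambda\in\M$ be computable and non-atomic, and let $(\eta_n)_{n\geq2}$ be a computable sequence of rationals in $(0,1]$. Every oracle of PA degree computes a measure $\mu\in\M$ with $\mu\geq\lambda/2$, $\mu\ll\lambda$, and $\lambda\{\tb_\mu>2^n\}\leq\eta_n$ for all $n\geq2$.
\end{thr}
\begin{proof}
Let $\mathcal C$ be the set of arrays $z=(z_{n,w})$, indexed by $n\geq2$ and binary words $w$, with entries in $[0,1]$ and
$$
z_{n,\emptyset}=1,\qquad z_{n,w}=z_{n,w0}+z_{n,w1},\qquad z_{n,w}\leq2^{-|w|}/\eta_n.
$$
This is a nonempty compact convex subset of the Hilbert cube, with r.e.\ open complement. For $z\in\mathcal C$ and each $n$, the values $2^{|w|}z_{n,w}$ on the cells $C_w$ form a bounded $\lambda$-martingale. Its limit is the density of a probability measure $\nu_{z,n}\leq\lambda/\eta_n$ with $\nu_{z,n}(C_w)=z_{n,w}$. By Lemma \ref{lmm:cells} these conditions determine $\nu_{z,n}$, and every sequence of probability measures $\nu_n\leq\lambda/\eta_n$ arises in this way. Put
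$$
\mu_z=\frac\lambda2+\sum_{n\geq2}2^{-n}\nu_{z,n}.
$$
Then $\mu_z\geq\lambda/2$ and $\mu_z\ll\lambda$, and the map $z\mapsto\mu_z$ is affine. For a basic set $B$, Lemma \ref{lmm:cells} gives
$$
\nu_{z,n}(B)=\sup_F\big(\nu_{z,n}(F)-\lambda(F\setminus B)/\eta_n\big),
$$
where $F$ ranges over finite unions of cells. The right side is lower computable from $z$. By Proposition \ref{prp:facts}(3), the map $z\mapsto\mu_z$ is computable on $\mathcal C$, and hence continuous.

For $y\in\mathcal C$, let $P_y=\{z\in\mathcal C:\int\tb_{\mu_z}\,d\mu_y\leq1\}$. This set is closed, by lower semicontinuity. If $z=\sum_i\theta_iy_i$ is a finite convex combination, then
$$
\sum_i\theta_i\int\tb_{\mu_z}\,d\mu_{y_i}=\int\tb_{\mu_z}\,d\mu_z\leq1,
$$
so $z\in P_{y_i}$ for some $i$ with $\theta_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, any finitely many of the sets $P_y$ intersect. By compactness, some $z$ lies in all of them.

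Suppose that, for this $z$ and some $n\geq2$, the set $E=\{\tb_{\mu_z}>2^n\}$ has $\lambda(E)>\eta_n$. Then there is a $y\in\mathcal C$ with $\nu_{y,n}=\lambda(\cdot|E)$. For this $y$ we get $\int\tb_{\mu_z}\,d\mu_y\geq2^{-n}\int\tb_{\mu_z}\,d\nu_{y,n}>1$, a contradiction.

So the set of $z\in\mathcal C$ with $\lambda\{\tb_{\mu_z}>2^n\}\leq\eta_n$ for all $n\geq2$ is nonempty. Its complement in the cube is r.e.\ open, since $\lambda\{\tb_{\mu_z}>2^n\}$ is lower computable from $z\in\mathcal C$. Reading a binary sequence as an array of binary expansions, we pull this set back to a nonempty $\Pi^0_1$ subset of the Cantor space. An oracle of PA degree computes a member, and thus computes the corresponding $\mu_z$.
\end{proof}

\begin{cor}
For each computable non-atomic $\lambda\in\M$ there is a constant $c$ with the following property. If an oracle $Z$ is not of PA degree, then every $Z$-computable $\mu\in\M$ satisfies (\ref{eq:epstein}) with this $c$. If $Z$ is of PA degree, then some $Z$-computable $\mu\in\M$ violates (\ref{eq:epstein}) for every choice of the constant.
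\end{cor}
\begin{proof}
The first claim follows from Theorems \ref{thr:miller} and \ref{thr:main}. For the second, take $\eta_n=2^{-3n}$ in Theorem \ref{thr:pa} and use $\K(n)\leq n+O(1)$.
\end{proof}

\section{Oscillation of Thermodynamic Entropy}
We now replace $\lambda$ by the distribution of a point moving along an orbit. Here the invariance of $\mu$ supplies sets of small measure directly, so totality is not needed. The lower bound uses Whitney's construction of local cross-sections by a time integral \cite{Whi33}. The upper bound refines the averaging argument of \cite{Gac94,Eps23}.

\begin{dff}
A \emph{computable flow} is a computable map $(s,x)\mapsto G^sx$ from $\R\times\X$ to $\X$ with $G^0=\mathrm{id}$ and $G^{s+u}=G^sG^u$. A measure is \emph{invariant} if every $G^s$ preserves it, and a point is \emph{fixed} if every $G^s$ fixes it. Put
$$
\K_G(n|\mu,\alpha)=\sup_{s\in[0,1]}\K(n|\mu,G^s\alpha).
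$$
\end{dff}

Uniformly in $\mu$ and $\alpha$, this quantity is at most $\K(n)+O(1)$, and it changes by $O(1)$ when $n$ changes by 1.

\begin{thr}
\label{thr:flow}
Let $G$ be a computable flow and let $\alpha\in\X$ be a point that is not fixed.
\begin{enumerate}
\item There is a constant $c_1$ such that, for all invariant $\mu\in\M$ and all $n$,
$$
L\{s\in[0,1]:\tb_\mu(G^s\alpha)>2^n\}>2^{-n-\K_G(n|\mu,\alpha)-c_1}.
$$
\item For each invariant $\mu\in\M$ with $\tb_\mu(\alpha)<\infty$, there is a constant $c_2$ such that, for all $n$,
$$
L\{s\in[0,1]:\tb_\mu(G^s\alpha)>2^n\}<2^{-n-\K_G(n|\mu,\alpha)+c_2}.
$$
\end{enumerate}
\end{thr}
\begin{proof}
(1) By continuity, there is a rational $\tau>0$ with $G^\tau\alpha\neq\alpha$. Take a computable $\phi:\X\to[0,1]$ that is 0 near $\alpha$ and 1 near $G^\tau\alpha$. A suitable piecewise linear function of the distance to an ideal point will do. The functions
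$$
f(x)=\int_0^\tau\phi(G^sx)\,ds,\qquad g(x)=\phi(G^\tau x)-\phi(x)
$$
are computable, and $\frac d{ds}f(G^sx)=g(G^sx)$. Choose a rational $\sigma\in(0,1]$ with $g(G^s\alpha)=1$ for $|s|\leq2\sigma$. Choose a rational $y$ such that $s_0=y-f(\alpha)$ lies in $(\sigma/3,2\sigma/3)$. Put
$$
N=\Big\{x:\min_{|s|\leq\sigma}g(G^sx)>1/2\Big\},\qquad w_n(\mu,x)=\min_{|s|\leq1}\m(n|\mu,G^sx).
$$
Closed intervals are effectively compact, so $N$ is r.e.\ open and the $w_n$ are uniformly lower computable. Hence the following function is lower computable:
$$
T(\mu,x)=\sum_n2^n\,[x\in N]\,\big[\,|f(x)-y|<2^{-n}w_n(\mu,x)\big].
$$

Fix $x$ and let $s$ range over $[0,\sigma]$. If $G^sx\in N$ for some such $s$, then $f(G^sx)$ has derivative greater than $1/2$ on the whole interval. Also $w_n(\mu,G^sx)\leq\m(n|\mu,x)$. So the $n$th term of $T(\mu,G^sx)$ is nonzero on a set of times of length at most $4\cdot2^{-n}\m(n|\mu,x)$. It follows that $\int_0^\sigma T(\mu,G^sx)\,ds\leq4$. For invariant $\mu$, Fubini's theorem gives $\int T(\mu,\cdot)\,d\mu\leq4/\sigma$. By Lemma \ref{lmm:trim}, there is a $d\in\N$ with $T(\mu,\cdot)\leq2^{d-1}\tb_\mu$ for all invariant $\mu$.

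Since $G^1$ and $G^{-1}$ are computable, $\m(n|\mu,G^{\pm1}x)$ and $\m(n|\mu,x)$ agree up to a constant factor. So there is an $\varepsilon\in(0,\sigma/3)$, independent of $\mu$ and $n$, with
$$
w_n(\mu,G^s\alpha)\geq\varepsilon2^{-\K_G(n|\mu,\alpha)}\qquad\text{for }s\in[0,\sigma].
$$
For these $s$ we also have $G^s\alpha\in N$ and $f(G^s\alpha)-y=s-s_0$. Hence $T(\mu,G^s\alpha)\geq2^n$ on the interval $|s-s_0|<\varepsilon2^{-n-\K_G(n|\mu,\alpha)}$, which lies in $[0,\sigma]$. Applying this with $n+d$ in place of $n$ proves part 1.

(2) The function $S(\mu,x)=\int_{-1}^2\tb_\mu(G^sx)\,ds$ is lower computable, and its $\mu$-integral is at most 3 when $\mu$ is invariant. By Lemma \ref{lmm:trim}, $S(\mu,\alpha)<\infty$. The function
$$
v(n,\mu,x)=2^nL\{s\in[-1,1]:\tb_\mu(G^sx)>2^n\}
$$
is also lower computable, and $\sum_nv(n,\mu,G^u\alpha)\leq2S(\mu,\alpha)$ for all $u\in[0,1]$. By Lemma \ref{lmm:trim} again, there is a constant $C$ such that, for all $n$ and all $u\in[0,1]$,
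$$
2^nL\{s\in[0,1]:\tb_\mu(G^s\alpha)>2^n\}\leq v(n,\mu,G^u\alpha)\leq C\,\m(n|\mu,G^u\alpha).
$$
Take the infimum over $u$.
\end{proof}

\begin{cor}[Oscillation of Entropy]
Let $G$ be a computable flow and let $\mu\in\M$ be invariant. If $\alpha$ is not fixed and $\Hb_\mu(\alpha)$ is finite, then there is a constant $c$ such that, for all $n$,
$$
2^{-n-\K_G(n|\mu,\alpha)-c}<L\{s\in[0,1]:\Hb_\mu(G^s\alpha)<\Hb_\mu(\alpha)-n\}<2^{-n-\K_G(n|\mu,\alpha)+c}.
$$
\end{cor}
\begin{proof}
Take an integer $d\geq|\Hb_\mu(\alpha)|$. The set in question contains the times at which $\tb_\mu(G^s\alpha)>2^{n+d}$, and it is contained in the set of times at which $\tb_\mu(G^s\alpha)>2^{n-d}$. Apply Theorem \ref{thr:flow}, and enlarge $c$ to cover $n<d$.
\end{proof}

Fixed points have to be excluded, here and in the corresponding statement of \cite{Eps23}, because the entropy is constant along their orbits.

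\begin{thebibliography}{KKM29}
\bibitem[AG78]{AG78} D. Addis and J. Gresham. A class of infinite-dimensional spaces. Part I: Dimension theory and Alexandroff's problem. \emph{Fundamenta Mathematicae}, 101:195--205, 1978.
\bibitem[DM13]{DM13} A. Day and J. Miller. Randomness for non-computable measures. \emph{Transactions of the American Mathematical Society}, 365:3575--3591, 2013.
\bibitem[Eps22a]{Eps22a} S. Epstein. The outlier theorem revisited. arXiv:2203.08733, 2022.
\bibitem[Eps22b]{Eps22b} S. Epstein. Outliers, dynamics, and the independence postulate. arXiv:2207.03955, 2022.
\bibitem[Eps23]{Eps23} S. Epstein. Uniform tests and algorithmic thermodynamic entropy. arXiv:2303.05619, 2023.
\bibitem[Gac94]{Gac94} P. G\'acs. The Boltzmann entropy and randomness tests. In \emph{Proceedings of the Workshop on Physics and Computation}, 1994.
\bibitem[Gac05]{Gac05} P. G\'acs. Uniform test of algorithmic randomness over a general space. \emph{Theoretical Computer Science}, 341:91--137, 2005.
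\bibitem[HR09]{HR09} M. Hoyrup and C. Rojas. Computability of probability measures and Martin-L\"of randomness over metric spaces. \emph{Information and Computation}, 207:830--847, 2009.
\bibitem[KKM29]{KKM29} B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fundamenta Mathematicae}, 14:132--137, 1929.
\bibitem[KP14]{KP14} T. Kihara and A. Pauly. Point degree spectra of represented spaces. arXiv:1405.6866, 2014.
\bibitem[Lev76]{Lev76} L. Levin. Uniform tests of randomness. \emph{Soviet Mathematics Doklady}, 17:337--340, 1976.
\bibitem[Lev13]{Lev13} L. Levin. Forbidden information. \emph{Journal of the ACM}, 60(2), 2013.
\bibitem[Mil04]{Mil04} J. Miller. Degrees of unsolvability of continuous functions. \emph{Journal of Symbolic Logic}, 69:555--584, 2004.
\bibitem[Usp98]{Usp98} V. Uspenskij. A selection theorem for C-spaces. \emph{Topology and its Applications}, 85:351--374, 1998.
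\bibitem[Whi33]{Whi33} H. Whitney. Regular families of curves. \emph{Annals of Mathematics}, 34:244--270, 1933.
\end{thebibliography}
\end{document}
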